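# The Optimal Cost of a Proposal Generator for the Two Stage Adaptive Metropolis Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage adaptive Metropolis algorithm of Mondal, Yin and Mandal draws Gaussian proposals in $\mathbb R^d$ using the empirical covariance of the past states, regularized by $\epsilon I_d$. Their implementation spends $O(d^2)$ operations per iteration on this step. We determine how far this can be improved, counting exact operations on real numbers. For a generator that accepts arbitrary states and arbitrary $\epsilon$, the optimal amortized cost is $d^{\omega-1+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The lower bound rests on no conjecture, applies to expected cost, and allows rejection sampling and any fixed total variation error below one. We also find the exact exponent when the covariance is refreshed only every $\lceil d^k\rceil$ iterations. For exact generators that are linear in their Gaussian draws, the same bounds hold at each fixed $\epsilon$. When the chain itself is simulated, the first $d$ adaptive iterations still cost $d^{\omega-1+o(1)}$ each, in the worst case over $\epsilon$, the target and the initial period. With the standard scaling, however, a sufficiently long run of polynomial length can be simulated exactly at an expected cost of $O(d^{1+\delta})$ per iteration, for any fixed $\delta>0$.

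**Keywords:** Markov chain Monte Carlo, Adaptive Metropolis, Two-stage Metropolis-Hastings, Gaussian sampling, Lower bounds, Border rank.

## 1 Introduction

Each iteration of a Metropolis sampler generates a proposal and then decides whether to accept it. The adaptive Metropolis (AM) algorithm (Haario et al., 2001) improves the proposal by learning its covariance from the history of the chain. The two-stage method (Christen and Fox, 2005) lowers the cost of the decision by screening candidates with a cheap surrogate density. Mondal et al. (2021) combined these ideas in the two-stage adaptive Metropolis (TSAM) algorithm. Screening saves nothing on the proposal, which is paid for even when the candidate is discarded at once. In high dimensions with a cheap surrogate, the proposal can therefore dominate the cost of the first stage.

Remarks 1–3 of Mondal et al. (2021) address this cost. They recommend rank-one Cholesky updates, which take $O(d^2)$ operations, and suggest refreshing the covariance only every $K$ iterations. The same quadratic cost appears in Vihola (2012) and in the high-performance implementation of Chen et al. (2016). Cheaper methods, such as those of Wallin and Bolin (2018) and Hird and Livingstone (2026), impose structure on the proposal and so change the chain. We know of no earlier subquadratic implementation of the full empirical covariance proposal, and of no nontrivial lower bound on its arithmetic cost. The lower bounds for Gaussian sampling of Chewi et al. (2023) and Zhou and Suzuki (2026) count oracle queries instead.

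Our main result, Theorem 2, is a lower bound in the real-number model. A generator that works for every $\epsilon\in(0,1)$ and all states in a ball needs at least a constant times $d^{\omega-1}$ operations per adaptive iteration, in any run with at least $4d$ such iterations. Theorem 1 attains this exponent without changing the law of the chain. The two theorems also match for every delay $K=\lceil d^k\rceil$. In particular, delaying the updates by up to $d$ iterations does not improve the exponent.

The difficulty is that a sampler chooses its own random vectors and need not compute any prescribed function. There is no evident way to make it multiply two given matrices, and sampling can be easier than computing (Viola, 2012). We argue geometrically instead. For suitable histories, as $\epsilon\to0$, a matrix of proposals approaches the manifold of matrices of a fixed rank. The second derivative of any parametrization of that manifold contains a matrix product, whereas a short program has a second derivative of small tensor rank. The latter observation goes back to Strassen (1973). Bürgisser et al. (1991) obtained related border rank bounds for deterministic problems, such as finding a basis of a kernel. Lemma 2 below gives such a bound for approximate sampling, where only the distribution of the output is constrained.

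Section 2 describes the cost model and the fast generator, and Section 3 proves the lower bound. Section 4 treats the simulation of the chain itself, where the algorithm may exploit the way in which the states were produced. Section 5 discusses what remains open.

## 2 Description of the proposal generator

Let $d\ge2$, $t_0\ge2$, $K\ge1$, $s_d>0$ and $\epsilon>0$, and let $C_0$ be positive definite. At iteration $t\ge1$, TSAM draws $z_t\sim\mathcal N(0,C_t)$ and forms the candidate $x^*=x_{t-1}+z_t$. For a target $\pi$ and a surrogate $\pi^*$, the candidate passes the two stages with probabilities
$$
\min\Big(1,\frac{\pi^*(x^*)}{\pi^*(x_{t-1})}\Big)\quad\text{and}\quad\min\Big(1,\frac{\pi(x^*)\pi^*(x_{t-1})}{\pi(x_{t-1})\pi^*(x^*)}\Big).
$$
If it passes both, then $x_t=x^*$, and otherwise $x_t=x_{t-1}$. The choice $\pi^*=\pi$ gives AM. The covariance is $C_t=C_0$ for $t<t_0$, and for $t\ge t_0$ it is
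$$
C_t=s_d\{\operatorname{cov}(x_0,\dots,x_{\tau(t)})+\epsilon I_d\},\qquad \tau(t)=t_0-1+K\lfloor (t-t_0)/K\rfloor .
$$
Thus $K=1$ is the original algorithm. We consider $n$ adaptive iterations, and $N=t_0-1+n$ iterations in all.

Let $\bar x_i$ be the mean of $x_0,\dots,x_i$, and put
$$
v_i=\sqrt{\tfrac{i}{i+1}}\,(x_i-\bar x_{i-1}),\qquad S_t=\sum_{i=1}^t v_iv_i^T+t\epsilon I_d .
$$
The usual covariance recursion gives
$$
C_t=\frac{s_d}{\tau(t)}S_{\tau(t)},\qquad t\ge t_0. \tag{2.1}
$$
The map $(x_0,\dots,x_t)\mapsto(x_0,v_1,\dots,v_t)$ is a linear bijection.

We use the algebraic computation tree model. An *operation* is one of $+,-,\times,\div,\sqrt{\cdot},\exp,\log$, a fresh standard normal or uniform draw, or a *test*. A test is any Borel yes-or-no question about the numbers obtained so far. The answers to earlier tests determine the next operation, its operands, and eventually which numbers are output. Real constants are free, and the algorithm may be tailored to every parameter that is not an input. The *cost* of a run is its number of operations. Our upper bounds use no tests except comparisons and the two acceptance decisions. The work of evaluating $\pi$ and $\pi^*$ for those decisions is not counted.

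A *generator* takes $\epsilon,x_0,\dots,x_{N-1}$ as input and returns $z_1,\dots,z_N$. Its *error* is the total variation distance, on the scale $[0,1]$, between the law of its output and $\bigotimes_t\mathcal N(0,C_t)$. It is *exact* if the error is zero, and *online* if it returns $z_t$ before reading $x_t$.

Let $\omega(k)$ be the exponent of multiplying a $d\times d$ matrix by a $d\times\lceil d^k\rceil$ matrix, and let $\omega=\omega(1)$. Permuting the three dimensions of the product does not change this exponent. Define
$$
e(k)=\begin{cases}\omega-1,&k\le1,\\ \omega(k)-k,&k\ge1.\end{cases}
$$
This function is nonincreasing, and $e(k)\to1$ as $k\to\infty$ (Lotti and Romani, 1983). For Theorems 1 and 2 we fix $k\ge0$ and set
$$
K=\lceil d^k\rceil,\qquad \kappa=\max(k,1),\qquad B=K\lceil d/K\rceil,\qquad\text{so that } d^\kappa\le B\le2d^\kappa. \tag{2.2}
$$

The generator works in blocks. Given $S_b$, where $b=t_0-1+jB$ and $j\ge0$, it serves iterations $b+1,\dots,b+B$ as follows.

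1. Compute $R$ with $RR^T=S_b$. Draw a standard normal $d\times B$ matrix $G$, and set $[y_{b+1},\dots,y_{b+B}]=RG$.

2. Process the interval $I=\{b+1,\dots,b+B\}$ recursively.
   - If $I=\{t\}$, draw $\zeta_t\sim\mathcal N(0,I_d)$ and return
   $$z_t=\sqrt{s_d/\tau(t)}\,\big(y_t+\sqrt{(\tau(t)-b)\epsilon}\;\zeta_t\big).$$
   Then read $x_t$ and compute $v_t$ and $\bar x_t$.
   - Otherwise split $I$ into a first half $I_1$ and a second half $I_2$, and process $I_1$. By one matrix product, add $\sum_{i\in I_1}g_{it}v_i$ to $y_t$ for all $t\in I_2$. Here $g_{it}$ is a fresh standard normal if $i\le\tau(t)$, and zero otherwise. Then process $I_2$.

3. By one matrix product, compute $S_{b+B}=S_b+\sum_{i=b+1}^{b+B}v_iv_i^T+B\epsilon I_d$.

If $K\ge d$, every $g_{it}$ is zero and the products in Step 2 are omitted. The initial iterations are served in blocks of length at most $B$, using a Cholesky factor of $C_0$ as in Step 1 and accumulating $S_{t_0-1}$ as in Step 3. The generator stops after returning $z_N$.

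**Theorem 1.** *This generator is exact and online, and TSAM run with it has exactly the prescribed law. For every $\delta>0$ its cost is $O\big((N+d^\kappa)\,d^{e(k)+\delta}\big)$, with a constant depending only on $k$ and $\delta$.*

*Proof.* Each pair $i<t$ in a block is separated by exactly one split. When $z_t$ is returned, we therefore have
$$y_t=Rg_t+\sum_{b<i\le\tau(t)}g_{it}v_i,$$
where $g_t$ is a column of $G$. The variables $g_t$, $(g_{it})_i$ and $\zeta_t$ have affected no earlier output, and hence no earlier state. Given the past, $z_t$ is thus Gaussian with mean zero and covariance (2.1).

Cholesky factorization costs $O(d^{\omega+\delta})$ by block recursion (Bunch and Hopcroft, 1974), so Steps 1 and 3 cost $O(d^{\omega(\kappa)+\delta})$. The leaves of Step 2 cost $O(dB)$. If $K<d$, then $B<2d$, and a split into halves of length at most $h$ needs $\lceil d/h\rceil$ square products of size $h$. At depth $j$ there are at most $2^j$ splits, with $h=O(2^{-j}d)$. Together they cost $O(d^{\omega+\delta}2^{-j(\omega-2+\delta)})$, and the sum over $j$ is $O(d^{\omega+\delta})$. There are at most $N/B+2$ blocks. ∎

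**Remark 1:** For $K=1$ and $N\ge d$, Strassen's multiplication algorithm gives $O(d^{1.81})$ operations per iteration. The bound $\omega<2.372$ (Alman et al., 2025) gives $O(d^{1.372})$. The bound $\omega\le9/4$ announced by OpenAI (2026) would give $O(d^{5/4+\delta})$. None of our proofs depends on the value of $\omega$.

**Remark 2:** The ingredients of the generator are familiar. Gaussian combinations of centered states appear in the walk move of Goodman and Weare (2010). The recursive schedule is that of online multiplication (Fischer and Stockmeyer, 1974) and of matrix algorithms with look-ahead (Sankowski and Mucha, 2010). It applies here because the Gaussian coefficients can be drawn before the acceptance decisions are known.

## 3 Optimality of the proposal generator

A *program* is an algorithm without tests. A generator with fixed $\epsilon$ is *linear* on a set of histories if it coincides there with a program that draws a standard normal vector $\xi$ and returns $A(x)\xi$, where $x=(x_0,\dots,x_{N-1})$. The matrix $A(x)$ need not be formed. Cholesky implementations and the generator of Section 2 are of this type.

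**Theorem 2.** *Assume (2.2), and let $n\ge4d^\kappa$. The following bounds hold even for generators that read all the states in advance.*

*(a) Suppose that a generator has error at most $\gamma<1$ and expected cost at most $T$, for all $\epsilon\in(0,1)$ and all states in a fixed open ball. Then*
$$T\ge\frac{1-\gamma}{432}\,n\,d^{e(k)}.$$

*(b) Fix any $\epsilon>0$. A generator that is exact and linear on some nonempty open set of histories has cost at least $n\,d^{e(k)}/864$ on that set.*

For $n\ge\max(t_0,4d^\kappa)$ and fixed $\gamma$, the optimal cost per iteration in either class is therefore $d^{e(k)+o(1)}$.

We use two groups of known results. The first concerns bilinear maps; see Bürgisser et al. (1997). The *rank* of a bilinear map is the least number of products of two linear forms whose span contains all its coordinates. Its *border rank* $\underline R$ is the least $q$ such that it is a limit of maps of rank at most $q$. Both are subadditive. Neither increases under *restriction*, that is, composition with linear maps on the two inputs and on the output.

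Write $\langle a,b,c\rangle$ for the product of an $a\times b$ matrix and a $b\times c$ matrix. The rectangular asymptotic sum inequality (Schönhage, 1981; Lotti and Romani, 1983; see Alman et al., 2025, Theorem 3.2) gives
$$\underline R\Big(\bigoplus_{j=1}^m\langle d,d,B\rangle\Big)\ge m\,d^{\omega(\kappa)}\qquad\text{whenever }B\ge d^\kappa .$$
The complex version implies the real one, since the exponents over the two fields agree. Cutting each dimension into three writes $\langle d,d,B\rangle$ as a sum of 27 products of format at most $\langle\lceil d/3\rceil,\lceil d/3\rceil,\lceil B/3\rceil\rangle$. Hence, for $\kappa\ge1$, $B\ge d^\kappa$ and integers $r_j\in[d/3,2d/3]$,
$$
\underline R\Big(\bigoplus_{j=1}^m\langle d-r_j,\,r_j,\,B-r_j\rangle\Big)\ge\frac{m\,d^{\omega(\kappa)}}{27}. \tag{3.1}
$$

The second group concerns *definable* sets and functions, meaning those described by first-order formulas in $+,\times,\exp,<$ and real constants. Functions computed by programs are definable, as are their derivatives and pointwise limits. Wilkie (1996) proved that this structure is o-minimal. The monotonicity and cell decomposition theorems (van den Dries, 1998, Chapters 3 and 7) then give the following facts.

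- **(D1)** A definable partial function of $\eta>0$ is either undefined for all small $\eta$, or defined for all small $\eta$ with a limit in $[-\infty,\infty]$ as $\eta\downarrow0$.
- **(D2)** For each finite $q$, the domain of a definable map is, up to a Lebesgue null set, a finite union of open sets on which the map is $C^q$.
- **(D3)** If $U$ is an open ball, then in any finite definable partition of $(0,\eta_0)\times U$, some part contains $(0,\eta_1)\times U'$ for an open ball $U'$ and some $\eta_1>0$.

For (D3), take $\eta$ as the last coordinate and use the cell directly above $\eta=0$ over an open base cell.

We regard the draws of a program as further inputs. The program is *regular* on an open set if it is defined there and each intermediate value is everywhere positive, everywhere negative or everywhere zero. All its intermediate values are then smooth.

**Lemma 1** (after Strassen, 1973). *Suppose that a regular program computes $F$, and that all but $L$ of its steps are affine. Then at each point the bilinear map $D^2F$ has rank at most $2L$.*

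*Proof.* Inputs have zero second derivative. At a given point, the second derivative of the result $h$ of a step is a linear combination of those of its operands, plus an extra term. The extra term is

- $Df\otimes Dg+Dg\otimes Df$ for $h=fg$;
- $-(Dh\otimes Dg+Dg\otimes Dh)/g$ for $h=f/g$;
- $\varphi''(f)\,Df\otimes Df$ for $h=\varphi(f)$.

An affine step, or the square root of the zero function, has no extra term. By induction, all coordinates of $D^2F$ lie in the span of the same $2L$ products. ∎

Let $\mathcal V$ be the set of $m$-tuples of real $d\times B$ matrices whose ranks all lie in $[d/3,2d/3]$. It is a finite union of smooth manifolds, one for each list of ranks. Call a finite measure *diffuse* if it is carried by $\mathcal V$ and vanishes on the null sets of each of these manifolds.

We shall use the following example. Let $r\in[d/3,2d/3]$, and let $U_j\in\mathbb R^{d\times r}$ and $G_j\in\mathbb R^{r\times B}$, $j\le m$, have a joint Lebesgue density. Then the law of $(U_jG_j)_{j\le m}$ is diffuse, because at pairs of full rank the map $(U,G)\mapsto UG$ is a submersion onto the matrices of rank $r$.

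**Lemma 2.** *Let $\kappa\ge1$, $B\ge d^\kappa$ and $L_0=m\,d^{\omega(\kappa)}/54$. Let $\eta_i\downarrow0$, and let finite measures $\mu_i$ on $(\mathbb R^{d\times B})^m$ converge weakly to a diffuse measure $\mu$. Suppose that an algorithm, on input $\eta_i$, has an output law $\nu_i$ with $\mu_i(E)\le\nu_i(E)+\gamma$ for all Borel $E$. Then*
$$
\sup_i\,P(\text{the cost on input }\eta_i\text{ is at least }L_0)\ \ge\ \mu(\mathcal V)-\gamma. \tag{3.2}
$$
*This remains true if a fixed finite number of initial and final steps are not charged, provided that they are draws, or affine maps with coefficients rational in $\eta$.*

*Proof.* Suppose that (3.2) fails. Runs of cost below $L_0$ follow finitely many paths in the computation tree. Deleting the tests on these paths gives programs $F_1,\dots,F_J$ in the variables $(\eta,\xi)$. Here $\xi\in\mathbb R^M$ is a sufficiently long supply of independent normal and uniform draws, so it has a Lebesgue density. For fixed $\eta$, each program has fewer than $L_0$ non-affine steps. For some $\gamma'<\mu(\mathcal V)$ and all $i$ and $E$,
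$$
\mu_i(E)\le\gamma'+\sum_{l=1}^J P\{F_l(\eta_i,\xi)\in E\}. \tag{3.3}
$$
Let $F_l^0(\xi)=\lim_{\eta\downarrow0}F_l(\eta,\xi)$ wherever this limit exists and is finite. We obtain a contradiction in three steps.

*(i) Some $F_l^0$ is a submersion from an open ball into one of the manifolds of $\mathcal V$.*

By (D1), if $F_l(\eta_i,\xi)$ lies in a compact set for infinitely many $i$, then $F^0_l(\xi)$ exists and lies in that set. Let $E$ be compact, and apply (3.3) to its closed $\rho$-neighborhood. Let $i\to\infty$, using the portmanteau theorem on the interior of this neighborhood and the reverse Fatou lemma. Then let $\rho\downarrow0$. This gives
$$
\mu(E)\le\gamma'+\sum_l P\{F_l^0(\xi)\in E\}. \tag{3.4}
$$

By (D2), up to a null set, the preimage under $F_l^0$ of each manifold is a finite union of open sets on which $F_l^0$ is $C^{M+2}$. Suppose that none of these maps is a submersion anywhere. By Sard's theorem their images have $\mu$-measure zero. We can then choose a compact $E\subset\mathcal V$ that avoids the images and has $\mu(E)>\gamma'$. Every probability in (3.4) vanishes, which is impossible. Being a submersion is an open condition, so (i) follows. Denote the program by $F$, its limit by $F^0$ and the ball by $U$.

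*(ii) At some $\xi_0\in U$, the border rank of $D^2F^0(\xi_0)$ is less than $2L_0$.*

By (D3) we may shrink $U$ and choose $\eta_0$ so that the program is regular on $(0,\eta_0)\times U$. The part where the program is undefined cannot be the one selected, since $F^0$ exists on $U$.

Let $g$ range over the coordinates of $F$ and their $\xi$-derivatives of orders one and two. By (D3) again, we may assume that each $\partial_\eta g$ has constant sign. Thus $g(\eta,\xi)$ converges monotonically to some $g^0(\xi)\in[-\infty,\infty]$. By (D2), after a further shrinking, each $g^0$ is either finite and continuous, or identically $+\infty$, or identically $-\infty$. Dini's theorem, applied to $\arctan g$, makes the convergence uniform on a smaller closed ball.

The coordinates of $F$ have finite limits. If $g$ has a finite limit, the mean value theorem prevents any of its partial derivatives from tending uniformly to $+\infty$ or to $-\infty$. Applying this twice shows that all the limits are finite. Hence $F(\eta,\cdot)\to F^0$ in $C^2$ near the center $\xi_0$ of the smaller ball. Lemma 1, applied for each fixed $\eta$, now gives (ii).

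*(iii) The border rank of $D^2F^0(\xi_0)$ is at least $2L_0$.*

Let $r_j$ be the rank of the $j$th matrix of $F^0$ on $U$. After multiplication on both sides by fixed invertible matrices, this matrix has the block form
$$
\begin{pmatrix}M^j_{11}&M^j_{12}\\ M^j_{21}&M^j_{22}\end{pmatrix},\qquad\text{with value }\begin{pmatrix}I_{r_j}&0\\0&0\end{pmatrix}\text{ at }\xi_0 .
$$
Since the rank is constant, $M^j_{22}=M^j_{21}(M^j_{11})^{-1}M^j_{12}$ near $\xi_0$. At $\xi_0$, therefore,
$$
D^2M^j_{22}[h,h']=DM^j_{21}[h]\,DM^j_{12}[h']+DM^j_{21}[h']\,DM^j_{12}[h].
$$
The blocks $(M^j_{11},M^j_{12},M^j_{21})_{j\le m}$ are local coordinates on the manifold, and $F^0$ is a submersion. So we can choose $h$ linearly in arbitrary matrices $(X_j)$, and $h'$ linearly in arbitrary matrices $(Y_j)$, such that for all $j$
$$DM^j_{21}[h]=X_j,\quad DM^j_{12}[h]=0,\quad DM^j_{21}[h']=0,\quad DM^j_{12}[h']=Y_j .$$
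Then $D^2M^j_{22}[h,h']=X_jY_j$. Thus $D^2F^0(\xi_0)$ restricts to the direct sum in (3.1). This proves (iii), which contradicts (ii). ∎

*Proof of Theorem 2.* Put $r=\lfloor d/2\rfloor\in[d/3,2d/3]$ and $m=\lfloor n/(2B)\rfloor$. By (2.2), $m\ge n/(8d^\kappa)$. For $1\le j\le m$, let
$$
b_j=t_0-1+2(j-1)B,\qquad V_j=[v_{b_j+1},\dots,v_{b_j+r}],\qquad J_j=\{b_j+B+1,\dots,b_j+2B\}.
$$
For $t\in J_j$ we have $b_j+B\le\tau(t)<b_j+2B$. Hence $S_{\tau(t)}$ involves all of $V_1,\dots,V_j$ and none of the later $V_l$.

(a) Let $U_1,\dots,U_m$ be $d\times r$ matrices with independent entries, uniform on $[-\rho,\rho]$. For $\eta\in(0,1)$, give the generator the input with $x_0$ at the center of the ball and
$$\epsilon=\eta^{2m},\qquad V_j=\eta^{m-j}U_j,\qquad\text{all other }v_i=0 .$$
If $\rho$ is small enough, all the states lie in the ball for every $\eta$. By (2.1), for $t\in J_j$ and as $\eta\downarrow0$,
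$$
\eta^{-2(m-j)}C_t=\frac{s_d}{\tau(t)}\sum_{l\le j}\eta^{2(j-l)}U_lU_l^T+s_d\eta^{2j}I_d\ \longrightarrow\ \frac{s_d}{\tau(t)}U_jU_j^T .
$$

Form the matrices $Z_j=\eta^{-(m-j)}[z_t]_{t\in J_j}$. For exact proposals, $(Z_j)_j$ converges in law to $(U_jG_j)_j$. Here the columns of the $G_j$ have laws $\mathcal N(0,s_dI_r/\tau(t))$ and are independent of each other and of the $U_j$. This limit is a diffuse probability measure. For the given generator, the law of $(Z_j)_j$ is within $\gamma$ of the exact law.

Preparing the input and rescaling the output are uncharged steps of the kind allowed in Lemma 2. That lemma and Markov's inequality give
$$T\ge(1-\gamma)\,\frac{m\,d^{\omega(\kappa)}}{54}\ge\frac{1-\gamma}{432}\,n\,d^{e(k)}.$$

(b) Let $L$ be the cost of the program. Exactness means that
$$A(x)A(x)^T=\Sigma(x):=\operatorname{diag}(C_1,\dots,C_N).$$
By (D2), there is a point $(x,\xi)$ near which the program is regular, $A$ is $C^2$, and the top $r\times r$ block $V_j'$ of each $V_j$ is invertible. The mixed second derivative of the output is $(h,y)\mapsto DA[h]\,y$. By Lemma 1, we can write $DA[h]=\sum_{l\le2L}\lambda_l(h)\,p_lq_l^T$ with linear forms $\lambda_l$ and fixed vectors $p_l,q_l$. Consequently the map
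$$(h,y)\mapsto D\Sigma[h]\,y=DA[h]A^Ty+A\,DA[h]^Ty$$
has rank at most $4L$.

Take arbitrary $(d-r)\times r$ matrices $X_1,\dots,X_m$, and put $X_0=0$. In the coordinates $(x_0,v_1,v_2,\dots)$, let $h$ be the direction that changes only the bottom $d-r$ rows of each $V_j$, by $H_j=(X_j-X_{j-1})(V_j')^{-T}$. For $t\in J_j$, the lower left block of $DS_{\tau(t)}[h]$ is $\sum_{l\le j}H_l(V_l')^T=X_j$.

Support each component $y_t$ of $y$ on its first $r$ coordinates, and read off the last $d-r$ coordinates of $DC_t[h]y_t$. Up to the nonzero factors $s_d/\tau(t)$, the result is $\bigoplus_{j\le m}\langle d-r,r,B\rangle$. By (3.1), $4L\ge m\,d^{\omega(\kappa)}/27$, which proves (b). ∎

**Remark 3:** Part (a) also holds for a single fixed $\epsilon$ if the states range over all of $\mathbb R^d$. In the proof, take $V_j=\eta^{-j}U_j$ and $Z_j=\eta^j[z_t]_{t\in J_j}$.

## 4 Applications to the simulation of the chain

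A *simulator* is tailored to $\pi,\pi^*,x_0,C_0,s_d,t_0,K$ and $n$. It takes only $\epsilon$ as input and returns $(z_t,x_t)_{t\le N}$. Its error is the total variation distance from the law of the TSAM trajectory. A simulator never faces adversarial states, so Theorem 2 does not apply to it.

### 4.1 A lower bound for the trajectory

Let $p$ be the probability that the number of moves accepted in iterations $1,\dots,t_0-1$ lies in $[d/3,2d/3]$. It does not depend on $\epsilon$.

**Theorem 3.** *Let $n=\lceil d^\ell\rceil$ with $\ell\ge1$, and let the target, the surrogate and the other parameters be arbitrary. Suppose that a simulator has error at most $\gamma<p$ and expected cost at most $T$ for every $\epsilon\in(0,1)$. Then*
$$T\ge\frac{p-\gamma}{108}\,n\,d^{e(\ell)}.$$

*Proof.* Let $\mu_\epsilon$ be the law of $Z=[z_{t_0},\dots,z_N]$, restricted to the event that defines $p$. For each acceptance pattern $a\in\{0,1\}^N$ in this event, let $\mu^a_\epsilon$ be the law of $Z$ when the decisions are forced, so that $x_t=x_{t-1}+a_tz_t$. The true joint density of the increments and the pattern is the forced density multiplied by probabilities of acceptance and rejection. Hence $\mu_\epsilon\le\sum_a\mu_\epsilon^a$.

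Realize the forced process as $z_t=C_t^{1/2}\zeta_t$ with independent standard normal $\zeta_t$. The positive semidefinite square root is continuous, so $\mu_\epsilon^a$ converges weakly to $\mu_0^a$ as $\epsilon\downarrow0$.

Let $r=\sum_{t<t_0}a_t$, and let the columns of $U$ be the $r$ accepted initial increments. At $\epsilon=0$ we can write $x_t=x_0+Uw_t$. For $t\ge t_0$ we then have $z_t=Ug_t$, where, given the past,
$$g_t\sim\mathcal N\big(0,\ s_d\operatorname{cov}(w_0,\dots,w_{\tau(t)})\big).$$
In the initial period, $w_t$ visits $0$ and all partial sums of the standard basis of $\mathbb R^r$, so this covariance is positive definite. Thus $Z=UG$, where $(U,G)$ has a Lebesgue density, and $\mu_0^a$ is diffuse.

By domination and Prokhorov's theorem, $\mu_{\epsilon_i}$ converges weakly along some sequence $\epsilon_i\downarrow0$. The limit has mass $p$ and is at most $\sum_a\mu^a_0$, so it is diffuse. Lemma 2 with $m=1$, $B=n$ and $\kappa=\ell$ gives $T\ge(p-\gamma)d^{\omega(\ell)}/54$. Finally, $n\le2d^\ell$. ∎

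**Remark 4:** Let $\pi$ and $\pi^*$ be continuous and positive at $x_0$, and take $t_0=\lfloor d/2\rfloor+1$ and $C_0=cI_d$. Then $p\to1$ as $c\downarrow0$. For such a target and small $c$, Theorems 1 and 3 show that with $K=1$ the first $d$ adaptive iterations cost $d^{\omega+o(1)}$ in total, in the worst case over $\epsilon$.

### 4.2 Exact simulation of long runs

Along its own trajectory, the covariance changes slowly. A simulator can exploit this, with no assumption on the target or the surrogate.

**Theorem 4.** *Let $K=1$, $s_d\le2.4^2/d$, $n=\lceil d^\ell\rceil$ with $\ell\ge9$, and $t_0\le n$. For every $\delta>0$ there is an exact simulator with expected cost*
$$O\big(n\,d^{\,e((\ell-3)/6)+\delta}\big).$$
*The constant depends only on $\ell$ and $\delta$.*

*Proof.* For $t_0-1\le t<N$ we need $y_t\sim\mathcal N(0,S_t)$, and we then set $z_{t+1}=\sqrt{s_d/t}\,y_t$. Use blocks of length $B=\lceil d^{(\ell-3)/6}\rceil\ge d$. At the start $b$ of a block, compute $S_b=RR^T$ and the vectors $Rg_t$ for $b\le t<b+B$, with independent standard normal $g_t$. As in Theorem 1, this work and the initial period fit within the stated bound.

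Since $S_t\succeq S_b$, there is a probability measure $Q_t$ such that
$$
\mathcal N(0,S_t)=\rho_t\,\mathcal N(0,S_b)+(1-\rho_t)\,Q_t,\qquad \rho_t=(\det S_b/\det S_t)^{1/2}.
$$
Draw a uniform $u_t$. Take $y_t=Rg_t$ if $u_t\le\rho_t$, and otherwise draw $y_t$ from $Q_t$. Neither $g_t$ nor $u_t$ has affected the past, so the simulation is exact. We implement this rule as a squeeze (Devroye, 1986), in three steps.

*(i) Given $S_b$ and $S_t$ with $t>b$, a draw from $Q_t$ costs $O(d^3)$.*

Let $w_1,\dots,w_d$ be the columns of a Cholesky factor of the positive definite matrix $S_t-S_b$. Put
$$M_j=S_b+\sum_{i\le j}w_iw_i^T,\qquad D_j=(\det M_j)^{1/2},\qquad f_j(y)=\exp(-y^TM_j^{-1}y/2).$$
All the $D_j$ are found by $d$ rank-one updates. The density of $Q_t$ is proportional to $\sum_{j=1}^d(f_j-f_{j-1})$, so we select $j$ with probability proportional to $D_j-D_{j-1}$. In coordinates where $M_{j-1}=I_d$ and $w_j$ lies along the first axis,
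$$
f_j(y)-f_{j-1}(y)=e^{-(y_2^2+\dots+y_d^2)/2}\int_1^{D_j/D_{j-1}}\frac{y_1^2}{\sigma^3}\,e^{-y_1^2/(2\sigma^2)}\,d\sigma .
$$
The integral of the integrand over $y_1$ does not depend on $\sigma$. We therefore draw $\sigma$ uniformly from $[1,D_j/D_{j-1}]$ and take $y_1=\pm\sigma\chi_3$, with a fair sign and an independent chi variable with three degrees of freedom. The other coordinates are standard normal. Changing coordinates costs $O(d^3)$.

*(ii) A lower bound on $\rho_t$ can be maintained at cost $O(d)$ per iteration, apart from $O(d^3)$ for each draw from $Q_t$.*

Write $\|y\|_t^2=y^TS_t^{-1}y$, which is nonincreasing in $t$. Let $h_t=|g_t|$ if $u_t\le\rho_t$, and $h_t=\|y_t\|_t$ otherwise. Then $h_t\ge\|y_t\|_t$, and $Eh_t^2\le E|g_t|^2+E\|y_t\|_t^2=2d$. With $\phi(u)=u/\sqrt{1+u^2}$, define
$$a_{t_0-1}=1,\qquad a_{t+1}=\phi\big(a_t+\sqrt{s_d/t}\;h_t\big).$$
A related normalized recursion was used by Vihola (2011).

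We claim that $\|v_t\|_t\le a_t$. This holds initially because $S_t\succeq v_tv_t^T$. The identity
$$v_{t+1}=\sqrt{\tfrac{t+1}{t+2}}\Big(x_{t+1}-x_t+\sqrt{\tfrac t{t+1}}\,v_t\Big),\qquad x_{t+1}-x_t\in\{0,z_{t+1}\},$$
gives $\|v_{t+1}\|_t\le\|v_t\|_t+\sqrt{s_d/t}\,h_t$. Since $S_{t+1}\succeq S_t+v_{t+1}v_{t+1}^T$, the Sherman–Morrison formula gives $\|v_{t+1}\|_{t+1}\le\phi(\|v_{t+1}\|_t)$. The claim follows by induction.

For $0\preceq M\preceq I_d$ we have $\det(I_d-M)\ge1-\operatorname{tr}M$. Using also $S_t\succeq t\epsilon I_d$, we obtain
$$
\rho_t\ge\rho_t^2\ge1-\operatorname{tr}\{S_t^{-1}(S_t-S_b)\}\ge1-\Delta_t,\qquad \Delta_t=\sum_{b<i\le t}\Big(a_i^2+\frac di\Big).
$$
If $u_t\le1-\Delta_t$, we use $Rg_t$ at once. Otherwise we call the iteration *slow*, form $S_t$, compute $\rho_t$, and apply (i) if necessary. A slow iteration costs $O(Bd^2)$.

*(iii) Slow iterations have total expected cost $O(nd)$.*

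Let $\beta_t=(Ea_t^2)^{1/2}$. Concavity of $u/(1+u)$ and Minkowski's inequality give $\beta_{t+1}\le\phi(\beta_t+4/\sqrt t)$. Since $\phi^{-1}(\beta)\ge\beta+\beta^3/2$,
$$\tfrac12\beta_{t+1}^3\le\beta_t-\beta_{t+1}+4/\sqrt t .$$
Summing gives $\sum_{t=t_0}^N\beta_t^3\le2+16\sqrt n$. Hölder's inequality then gives $\sum_{t=t_0}^N\beta_t^2=O(n^{2/3})$. The expected number of slow iterations is at most
$$\sum_tE\Delta_t=O\big(B(n^{2/3}+d\log n)\big)=O(Bn^{2/3}).$$
Their expected cost is $O(B^2d^2n^{2/3})=O(d^{\ell+1})=O(nd)$. As $e\ge1$, the theorem follows. ∎

## 5 Discussion and conclusion

Mondal et al. (2021) suggest two ways to economize on the proposal: cheaper updates and rarer updates. Theorems 1 and 2 give the limit of both for general-purpose generators in exact real arithmetic. The exponent per iteration is $\omega-1$ for delays up to $d$, and $\omega(k)-k$ for a delay of $\lceil d^k\rceil$ with $k\ge1$. The proofs use nothing about the form of the acceptance probabilities, so they also cover AM and the multi-stage extension mentioned by those authors. Our algorithms preserve the law of the chain, and hence its mixing behavior and its number of density evaluations.

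Two questions remain open. First, take $K=1$, the standard scaling, $t_0=\lfloor d/2\rfloor+1$ and a run of length $\lceil d^\ell\rceil$. The worst-case exponent per iteration for exact simulation of the chain lies between $e(\ell)$ and $e((\ell-3)/6)$. These bounds agree at $\ell=1$ and both tend to one, but we have not closed the gap in between. Second, when $\epsilon$ is fixed and the states are bounded, our lower bound covers only linear generators. All our results concern operation counts, and we make no claim about bit complexity, floating-point stability or running times at moderate $d$.
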